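# Strongly polynomial descent through faces of sublinear dimension in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies primal methods for a linear program with $m$ rows in which every step stays in a face of dimension at most $k$, so that all but $k$ of the moving variables remain contracted. For $2\le k\le m$ and any program with an optimal solution, we construct a descent from any vertex to an optimal vertex. Every step strictly improves the objective and is as long as feasibility permits. Every iterate is a vertex or lies on an edge. The number of steps is $(2m/k)^{O(\log(2m/k))}$. The construction is deterministic. It first computes an optimal vertex and then solves $(2m/k)^{O(\log(2m/k))}m^{O(1)}$ auxiliary linear programs. With a strongly polynomial solver as a subroutine, it is strongly polynomial whenever $k\ge m\,2^{-\gamma\sqrt{\log m}}$ for a fixed $\gamma$. The main tool is a bisection procedure on the vertices whose number of expensive evaluations depends only on $m/k$. We also prove that the polynomial Hirsch conjecture for pointed polyhedra holds if and only if such descents of polynomial length always exist with $k=2$.

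**Keywords:** Linear programming, contraction, superbasic variables, degeneracy, strongly polynomial algorithm, polynomial Hirsch conjecture

## 1 Introduction

Gauthier et al. (2017) place the primal network simplex method and the minimum mean cycle-canceling algorithm of Goldberg and Tarjan (1989) at the two ends of one family. A member of the family hides a linearly independent set of variables and searches for a direction among the others. Their Contraction-Expansion algorithm takes strictly positive steps and is strongly polynomial, but it may have to make every free variable visible again. This raises a question about linear programs in general: how much can stay contracted in an efficient method that improves at every step?

The number of variables that must be visible during a step is the dimension of the face in which the step takes place. We call it the *width* of the step. On networks, width one suffices for a strongly polynomial method (Orlin 1997). For general linear programs with $m$ rows, polynomially many steps of width one would imply the polynomial Hirsch conjecture. The published bounds on edge paths are quasi-polynomial (Kalai and Kleitman 1992, Todd 2014), most recently $m^{\frac12\log m+O(1)}$ (Liu et al. 2026). Kalai (1992) treats improving paths. All logarithms are in base two.

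Polynomial constructions are known once the width is unrestricted. Given the target vertex, Natura (2026) finds monotone circuit walks of length $O(m^2\log m)$ in strongly polynomial time, through faces whose dimension may be as large as $m$. Black and Steiner (2026) find short edge paths in an extension of the polytope. Between the two extremes, stopping the Kalai–Kleitman recursion early costs a factor polynomial in $m$ for each of about $\log(m/k)$ halvings. This is polynomial only for widths $k=\Omega(m)$.

This paper gives a strongly polynomial construction of improving paths of width $m\,2^{-\gamma\sqrt{\log m}}$, for any fixed $\gamma>0$ and any linear program with an optimal solution (Theorem 2). The iterates carry at most one superbasic variable. We also show that this one variable makes monotonicity cheap. A polynomial bound on the diameter of pointed polyhedra is necessary and sufficient for polynomial improving paths of width two (Theorem 3).

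The length bound comes from running the recursion of Kalai and Kleitman on blocks of variables. As in Eisenbrand et al. (2010), it rests on the connectivity of faces. The main work lies in making that recursion efficient and then monotone. A direct implementation asks for vertices with many zeros in a given set, which is a cardinality-constrained problem. Ordinary bisection avoids this question but multiplies the work by a polynomial in $m$ at every level. Our bisection multiplies it by a polynomial in $m/k$ only. Monotonicity is then obtained by walking in level sets of the objective.

Section 2 sets out the problem. Section 3 develops the bisection procedures, and Section 4 uses them to join two given vertices. Section 5 turns such walks into descents, and Section 6 lists open questions.

The result concerns the computation of a path. It calls a linear programming solver and is not a new way of finding the optimum. Its directions need not be circuits, and its iterates need not be vertices.

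## 2 Linear program

Consider

$$\min\ c^\top x\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge 0\},\tag{1}$$

where $A$ has $m$ rows. We assume that (1) has an optimal solution. Degeneracy, ties in the objective and unboundedness of $X$ are all allowed.

### 2.1 Faces and contraction

Let $[n]:=\{1,\dots,n\}$, and let $Z(x):=\{j\mid x_j=0\}$ be the zero set of $x$. The nonempty faces of $X$ are the nonempty sets

$$X(S):=\{x\in X\mid x_j=0\text{ for all }j\in S\},\qquad S\subseteq[n].$$

An *edge* is a face of dimension one, bounded or not. We use two standard facts about a face. Its vertices are connected by its bounded edges, and a vertex that is not optimal in it lies on an improving edge of that face.

The smallest face containing $x$ is $X(Z(x))$. With $F:=[n]\setminus Z(x)$ the set of free variables, its dimension is

$$\sigma(x):=|F|-\operatorname{rank}A_F.$$

This is the number of superbasic variables in the sense of Murtagh and Saunders (1978). It is also the least number of free variables that stay visible in the framework of Gauthier et al. (2017), because the hidden ones must be linearly independent.

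The *width* of a step between $x,y\in X$ is

$$\omega(x,y):=\sigma\big((x+y)/2\big)=\dim X\big(Z(x)\cap Z(y)\big).$$

It is the dimension of the smallest face containing both points.

**Proposition 1** *If $w$ is a vertex of $X(S)$, then $\dim X(S)\le|Z(w)\setminus S|$.*

**Proof.** The columns outside $Z(w)$ are linearly independent. A point of the affine hull of $X(S)$ is therefore determined by its coordinates in $Z(w)\setminus S$. □

### 2.2 Walks and descents

**Definition 1** A *walk of width $k$* and length $T$ is a sequence of vertices $y_0,\dots,y_T$ with $\omega(y_{t-1},y_t)\le k$ for all $t$.

Walks ignore the objective and can be reversed.

**Definition 2** A *descent of width $k$* from a vertex $x^0$ is a sequence $x^0,\dots,x^T$ in $X$ that ends at an optimal vertex and satisfies, for $1\le t\le T$:

- (a) $c^\top x^t<c^\top x^{t-1}$;
- (b) $\omega(x^{t-1},x^t)\le k$;
- (c) some variable is positive at $x^{t-1}$ and zero at $x^t$;
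- (d) $\sigma(x^t)\le1$.

Condition (c) says that the step size is the one given by the ratio test. A descent of width one is a sequence of non-degenerate simplex steps. On the $m$-cube, a step of width $k$ changes at most $k$ coordinates, so $m/k$ steps can be necessary.

Two vertices have at most $2m$ positive variables between them. Deleting all other variables restricts $X$ to a face that contains both, and it changes no width. We use this reduction to $n\le2m$ in Theorems 1 and 2.

### 2.3 Queries

In Sections 3 and 4, $X$ is any polyhedron in standard form with $n$ variables. Vertices are represented by their zero sets, and $X$ is accessed through two kinds of *queries*:

- test whether $X(S)$ is nonempty;
- compute the width of a step between two vertices.

The first is a linear program and the second is a rank computation. A vertex of a nonempty face $X(S)$ is found with at most $n$ queries, by greedily enlarging $S$ while the face stays nonempty.

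## 3 Bisection on the vertices

Suppose that the vertices are colored white or black, and that we know one vertex of each color. We look for a white vertex and a black vertex that are close together. Color evaluations are counted separately from queries, because in Section 4 each evaluation is a recursive call.

### 3.1 Bisection down to an edge

**Proposition 2** *Given a white vertex $y$ and a black vertex $y'$, one can find two adjacent vertices of different colors with $O(n^2)$ evaluations and $O(n^3)$ queries. All vertices examined lie in the smallest face containing $y$ and $y'$.*

**Proof.** Let $S:=Z(y)\cap Z(y')$. If $\dim X(S)=1$, we are done. Otherwise form a graph on the indices $j\notin S$ with $X(S\cup\{j\})\neq\emptyset$, joining $i$ and $j$ when $X(S\cup\{i,j\})\ne\emptyset$.

This graph has a path from $Z(y)\setminus S$ to $Z(y')\setminus S$. To see this, take an edge path from $y$ to $y'$ in $X(S)$. Each of its edges is a proper face of $X(S)$, so some variable outside $S$ vanishes on it. The variables chosen for consecutive edges vanish together at the common vertex, so they are equal or joined.

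Compute a shortest such path $j_1,\dots,j_p$, where $p\le n$. Put $y_0:=y$ and $y_p:=y'$. For $0<h<p$, find a vertex $y_h$ of $X(S\cup\{j_h,j_{h+1}\})$. For some $h$, the vertex $y_{h-1}$ is white and $y_h$ is black. Both lie in $X(S\cup\{j_h\})$, and we repeat with this pair.

The common zero set grows each time, so there are at most $n$ repetitions. Each takes $O(n)$ evaluations and $O(n^2)$ queries. □

The colors may be assigned while the procedure runs, provided that a vertex keeps its color until the run ends.

### 3.2 Bisection with few evaluations

Fix an integer $k$ with $1\le k<n$, and let $q:=\lceil 2n/k\rceil$. We need a standard fact about set systems.

**Proposition 3** *Among any $q$ subsets of $[n]$ of size at least $k$, two share at least $k/q$ elements.*

**Proof.** Trim the sets to size $k$. If all pairwise intersections were smaller than $k/q$, the union would have more than
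$$qk-\binom q2\frac kq=\frac{(q+1)k}{2}>n$$
elements. □

**Proposition 4** *Given a white vertex $y$ and a black vertex $y'$, one can find a white vertex and a black vertex joined by a step of width at most $k$. This takes at most $3q^3$ evaluations and $n^{O(1)}$ queries and other operations. All vertices examined lie in the smallest face containing $y$ and $y'$.*

**Proof.** While $\omega(y,y')>k$, perform the following stage. Let $S:=Z(y)\cap Z(y')$. By Proposition 1, every vertex of $X(S)$ has more than $k$ zeros outside $S$. Call two such vertices *similar* if they share at least $k/q$ zeros outside $S$. Every vertex is similar to itself.

We build a short chain from $y$ to $y'$ in which consecutive vertices are similar or adjacent. This uses no color evaluations.

Keep a list of *centers*, initially containing only $y$. When a vertex is first examined, assign it to a similar center. If there is none, make it a new center and assign it to itself. The centers are pairwise dissimilar, so Proposition 3 shows that there are fewer than $q$ of them. Initially only the center $y$ is marked *reached*.

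While the center of $y'$ is not reached, apply Proposition 2 to $(y,y')$ with an auxiliary coloring that records whether the center of a vertex is reached. This yields adjacent vertices $z,z'$ such that the center of $z$ is reached and the center of $z'$ is not. Mark the latter as reached through the links

$$\operatorname{center}(z),\quad z,\quad z',\quad\operatorname{center}(z').$$

After fewer than $q$ applications, the center of $y'$ is reached. Tracing the links back and appending $y'$ gives the desired chain, with at most $3q$ vertices.

Now evaluate the original colors along the chain. Replace $(y,y')$ by a consecutive pair that is white and then black. If the pair is adjacent, the procedure ends. Otherwise the pair is similar, and the common zero set has grown by at least $k/q$.

There are at most $nq/k+1\le q^2$ stages, each with at most $3q$ evaluations. Since $q\le 2n$, the remaining work is polynomial in $n$. □

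## 4 Contraction-Expansion algorithm for walks

The algorithm provisionally contracts a set of variables, expecting few of them to reach zero. When that expectation fails, the offending vertex identifies a block of variables to expose. Section 4.1 makes this precise, Section 4.2 gives the procedures, and Section 4.3 analyzes them.

### 4.1 States and exits

Keep $1\le k<n$, and set

$$L:=\Big\lceil\log\frac{2n}{k}\Big\rceil,\qquad\kappa:=\Big\lfloor\frac{k}{2L}\Big\rfloor+1.$$

For each level $i=0,\dots,L$, define a size $n_i$ and a tolerance $e_i$ by

$$n_i:=2^{i-L}n,\qquad e_i:=(L-i)(\kappa-1).$$

For $i\ge1$, let $r_i:=2^{i-1}L$. We have $n_0\le k/2$, $e_0\le k/2$ and $\kappa>k/(2L)$. Hence

$$n_0+e_0\le k,\qquad e_{i-1}+1=e_i+\kappa,\qquad n_{i-1}\le r_i\kappa.\tag{2}$$

**Definition 3** A *state of level $i$* is a pair $(S,U)$ of disjoint subsets of $[n]$ with $|U|\le n_i$. The variables in $S$ are *fixed* at zero, those in $U$ are *exposed*, and those in $H:=[n]\setminus(S\cup U)$ are *contracted*. An *exit* is a vertex $w$ of $X(S)$ with $|Z(w)\cap H|>e_i$.

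The state $(\emptyset,[n])$ has level $L$ and has no exits.

### 4.2 The two procedures

Both procedures receive a state of level $i$ and two vertices $u,v$ of $X(S)$. Both return a walk of width $k$ in $X(S)$.

- $\mathrm{Connect}_i$ either reports *joined*, with a walk from $u$ to $v$, or returns a walk to an exit from one of $u$ and $v$.
- $\mathrm{Explore}_i$ either reports *joined*, with a walk from $u$ to $v$, or returns a walk to an exit from $u$.

Thus Explore controls the side from which an exit is reached. Figure 1 obtains this stronger guarantee from Connect by bisection. Ties are always broken by a fixed rule, so the coloring is well defined. The vertex $u$ is white by line 1 of Figure 2.

> 1. Color a vertex $y$ of $X(S)$ white if $\mathrm{Connect}_i(S,U,u,y)$ reports joined, and black otherwise.
> 2. If $v$ is white, report joined and return the walk.
> 3. Apply Proposition 4 to $(u,v)$, obtaining a white $y$ and a black $y'$ with $\omega(y,y')\le k$.
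> 4. If $\mathrm{Connect}_i(S,U,u,y')$ returns a walk from $u$ to an exit, return that walk.
> 5. Otherwise return the walk from $u$ to $y$, followed by the step to $y'$ and the walk from $y'$ to an exit.

*Figure 1: $\mathrm{Explore}_i(S,U,u,v)$*

Figure 2 gives Connect. The set $H$ stays the same throughout a call. The procedure stores walks from its two original vertices to the current vertices $u$ and $v$.

A subordinate call to Explore is *final* if it reports joined or ends at a vertex with more than $e_i$ zeros in $H$. After a final call, or after line 4, Connect stops. It extends the walk just obtained by the stored walks and returns the result.

> 1. If $u=v$, report joined.
> 2. If $i=0$: return the trivial walk $(u)$ when $u$ is an exit, and otherwise report joined with the walk $(u,v)$.
> 3. While $|U|>n_{i-1}$, perform a *round*:
>    - (a) Set $D:=\emptyset$.
>    - (b) While $|D|<|U|/2$, call $\mathrm{Explore}_{i-1}(S,D,v,u)$ and stop if the call is final. Otherwise let $w'$ be its last vertex. Choose a *block* of $\kappa$ indices in $Z(w')\cap(U\setminus D)$, record $w'$ as its *witness*, and add the block to $D$.
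>    - (c) Call $\mathrm{Explore}_{i-1}(S,U\setminus D,u,v)$ and stop if the call is final. Otherwise let $w$ be its last vertex.
>    - (d) Choose a block $B$ of this round maximizing $|B\cap Z(w)|$, and let $w'$ be its witness.
>    - (e) Move $B\cap Z(w)$ from $U$ to $S$. Set $u:=w$ and $v:=w'$, and extend the two stored walks.
> 4. Call $\mathrm{Connect}_{i-1}(S,U,u,v)$ and stop.

*Figure 2: $\mathrm{Connect}_i(S,U,u,v)$*

### 4.3 Complexity analysis

**Proposition 5** *Both procedures meet their specifications. Let $C_0:=1$ and $C_i:=7r_i^2C_{i-1}$. The walks returned by $\mathrm{Connect}_i$ and $\mathrm{Explore}_i$ have length at most $C_i$ and $2C_i+1$, respectively.*

**Proof.** At each level, the claim for Explore follows from the claim for Connect and Proposition 4. We prove the claim for Connect by induction.

At level zero, suppose that $u$ is not an exit. Then $|Z(u)\setminus S|\le n_0+e_0\le k$. Proposition 1 gives $\dim X(S)\le k$, so $(u,v)$ is a walk of width $k$.

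Let $i\ge1$. In 3(b) and 3(c), the exposed set passed to Explore has size at most $|U|/2\le n_{i-1}$, so the calls are valid.

A non-final call in 3(b) ends at a vertex with at least $e_{i-1}+1=e_i+\kappa$ zeros in $H\cup(U\setminus D)$. At most $e_i$ of them lie in $H$, so the required block exists. A block is added only while $|D|<n_{i-1}\le r_i\kappa$. Hence a round creates at most $r_i$ blocks.

By the same reasoning, a non-final call in 3(c) ends at a vertex $w$ with at least $\kappa$ zeros in $D$. The block chosen in 3(d) therefore satisfies

$$|B\cap Z(w)|\ge\kappa/r_i.$$

Both $w$ and $w'$ vanish on this set, so both lie in the face defined by the new $S$.

After $t$ completed rounds, $|U|\le2n_{i-1}-t\kappa/r_i$. Another round starts only if this exceeds $n_{i-1}$, which by (2) requires $t<r_i^2$. At most $r_i^2$ rounds are started.

A final call either joins the current vertices or reaches an exit of the original state. The same holds for line 4, because its contracted set is $H$ and $e_{i-1}\ge e_i$. Adding the stored walks thus gives an output of the required form.

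Each round contributes at most two walks returned by $\mathrm{Explore}_{i-1}$. The total length is at most

$$2r_i^2(2C_{i-1}+1)+C_{i-1}\le7r_i^2C_{i-1}.\qquad\square$$

Multiplying over the levels gives

$$C_L=2^{L(L-1)}(7L^2)^L\le W(L):=2^{L^2}(2L)^{2L}.\tag{3}$$

**Proposition 6** *A call to $\mathrm{Connect}_L$ uses $2^{O(L^2)}n^{O(1)}$ queries and other operations.*

**Proof.** A call to $\mathrm{Connect}_i$ makes at most $r_i^2(r_i+1)$ calls to $\mathrm{Explore}_{i-1}$ and at most one direct call to $\mathrm{Connect}_{i-1}$. By Proposition 4, each call to $\mathrm{Explore}_{i-1}$ makes at most $3q^3+3$ calls to $\mathrm{Connect}_{i-1}$.

Since $q\le2^L$ and $r_i\le2^{2L}$, the recursion has branching factor $2^{O(L)}$. Its depth is $L$, so there are $2^{O(L^2)}$ calls in all. Apart from subordinate calls, each one performs $2^{O(L)}n^{O(1)}$ operations and queries, and copies $2^{O(L)}$ walks of length $2^{O(L^2)}$. □

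The polynomial work inside Proposition 4 involves no recursive calls. This is why the exponent of $n$ does not grow with $L$.

**Theorem 1** *Let $A$ have $m$ rows, let $1\le k\le m$, and put $L:=\lceil\log(4m/k)\rceil$. Given two vertices of $X$, a walk of width $k$ and length at most $W(L)$ between them can be found deterministically. After the input is read, this takes $2^{O(L^2)}m^{O(1)}$ queries and other operations.*

**Proof.** Reduce to $n\le2m$ variables. If $n\le k$, one step suffices. Otherwise run Connect at the top level with the state $(\emptyset,[n])$. There are no exits, so it reports joined. The number of levels is at most $L$, and the bounds follow from (3) and Proposition 6. □

## 5 From walks to descents

A walk may increase the objective for a while before improving on its best value. We replace each such excursion by a walk in a level set, tilted slightly so that every step improves.

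### 5.1 Level sets

Say that a nonempty face $G$ *crosses* $\lambda$ if

$$\min_{x\in G}c^\top x<\lambda\le\sup_{x\in G}c^\top x.$$

Choose $\mu<\lambda$ so that no vertex of $X$ has its objective value in $[\mu,\lambda)$. The *slice*

$$X_\mu:=\{x\in X\mid c^\top x=\mu\}$$

is a polyhedron in standard form with the same $n$ variables.

**Proposition 7** *The face $X_\mu(S)$ is nonempty if and only if $X(S)$ crosses $\lambda$. For every $x\in X_\mu$,*
$$\dim X_\mu(Z(x))=\dim X(Z(x))-1.$$

**Proof.** The minimum of the objective over a nonempty face is attained at a vertex. The supremum is infinite or is also attained at a vertex. Neither lies in $[\mu,\lambda)$, so the first claim follows by convexity.

For $x\in X_\mu$, the face $X(Z(x))$ therefore crosses $\lambda$, and the objective is not constant on it. The hyperplane $c^\top y=\mu$ meets this face at its relative interior point $x$. The intersection has dimension one less. □

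The vertices of $X_\mu$ thus correspond to the edges of $X$ that cross $\lambda$. A walk of width $k-1$ in $X_\mu$ is a sequence of such edges in which consecutive edges lie in a common face of $X$ of dimension at most $k$.

Queries on the slice can be answered without computing $\mu$. A feasibility test minimizes and maximizes the objective over $X(S)$. A width is obtained from the zero sets by a rank computation in $A$, followed by subtracting one.

### 5.2 Descent algorithm

**Proposition 8** *Let $k\ge2$. Suppose that a walk of width $k$ and length $T$ joins $x^0$ to an optimal vertex. Suppose also that any two vertices of any slice are joined by a walk of width $k-1$ and length at most $T'$ in that slice. Then there is a descent of width $k$ from $x^0$ with at most $T(T'+1)$ steps. Its construction uses at most $T$ walks in slices.*

**Proof.** Let the given walk be $y_0=x^0,\dots,y_T$. The descent consists of phases. A phase starts at a non-optimal vertex $z=y_s$. Put $\lambda:=c^\top z$, and let $t>s$ be the first index with $c^\top y_t<\lambda$. We show how to reach $y_t$ in at most $T'+1$ steps. Since the index increases, there are at most $T$ phases.

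Let $G$ be the smallest face containing $y_{t-1}$ and $y_t$. It has dimension at most $k$. It crosses $\lambda$, because $c^\top y_t<\lambda\le c^\top y_{t-1}$. By Proposition 7, it contains an edge $E'$ that crosses $\lambda$. An improving edge $E$ at $z$ also crosses $\lambda$.

A walk in the slice now gives crossing edges

$$E=E_0,\ E_1,\ \dots,\ E_p=E',\qquad p\le T',$$

where $E_{j-1}$ and $E_j$ lie in a face $G_j$ of dimension at most $k$. After removing closed subwalks, we may assume that these edges are distinct.

Let $h$ be the last index with $z\in E_h$. If $h=p$, then $z\in G$ and we step directly to $y_t$. Otherwise let $\underline\lambda$ be the largest of $c^\top y_t$ and the minimum objective values on $E_{h+1},\dots,E_p$. Then $\underline\lambda<\lambda$. Choose equally spaced values

$$\lambda>\lambda_{h+1}>\dots>\lambda_p>\underline\lambda,$$

and let $z_j$ be the point of $E_j$ with objective value $\lambda_j$. It lies in the relative interior of $E_j$. The phase is

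$$z,\ z_{h+1},\ \dots,\ z_p,\ y_t.$$

Conditions (a) and (d) of Definition 2 hold by construction. The steps lie in $G_{h+1},\dots,G_p,G$, respectively, which gives (b).

Condition (c) says that the start of a step lies outside the smallest face containing its end. This holds for the step to $z_{h+1}$ because $z\notin E_{h+1}$. It holds for a step from $z_{j-1}$ to $z_j$ because the two edges are distinct. It also holds for every nonzero step that ends at a vertex. □

**Theorem 2** *Suppose that (1) has an optimal solution, let $x^0$ be a vertex, and let $2\le k\le m$. Put $L:=\lceil\log(4m/(k-1))\rceil$.*

1. *Given an optimal vertex, a descent of width $k$ from $x^0$ with at most*
$$W(L)\big(W(L)+1\big)=(2m/k)^{O(\log(2m/k))}$$
*steps can be computed deterministically. After the input is read, this takes $2^{O(L^2)}m^{O(1)}$ arithmetic operations and solutions of linear programs over faces of $X$.*

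2. *For every fixed $\gamma>0$, the whole computation, including that of the optimal vertex, can be done in strongly polynomial time whenever $k\ge m\,2^{-\gamma\sqrt{\log m}}$.*

**Proof.** Restrict to the $n\le2m$ variables that are positive at $x^0$ or at the optimal vertex. The proof of Theorem 1 uses only this bound on the number of variables, so it applies both to the restricted polyhedron and to its slices. With width $k-1$, it supplies all the walks in Proposition 8, with $T,T'\le W(L)$. Section 5.1 shows how to answer their queries.

The remaining objects in a phase are also easy to compute. The edge $E'$ comes from the greedy search for a vertex of the slice in $G$. To find $E$, greedily choose a maximal $S\subseteq Z(z)$ for which $X(S)$ contains a point better than $z$. This face contains an improving edge at $z$, and by maximality it equals that edge. Each point $z_j$ is the unique solution of a linear system. This proves the first claim.

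In the stated range, $L\le\gamma\sqrt{\log m}+4$, so $2^{O(L^2)}$ is polynomial in $m$. Every auxiliary program uses a column submatrix of $A$, the vector $b$, and the objective $0$ or $\pm c$.

We use Li et al. (2026, Theorem 1), which improves an algorithm that they credit to OpenAI. It solves a linear program, or certifies infeasibility or unboundedness, deterministically in a number of operations polynomial in its dimensions. On rational input, its intermediate numbers have polynomial bit length. An optimal vertex is obtained with at most $n$ further calls, by greedily fixing variables at zero while preserving the optimal value.

Ranks and linear systems are handled by strongly polynomial Gaussian elimination (Edmonds 1967). Finally, $\lambda$ and $\underline\lambda$ are objective values of vertices, and the values $\lambda_j$ divide the interval between them into at most $W(L)+1$ equal parts. All iterates therefore have polynomial bit length. □

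In particular, for fixed $\varepsilon>0$ and $k\ge\varepsilon m$, the number of steps is bounded in terms of $\varepsilon$ alone. The degree of the polynomial running time does not depend on $\varepsilon$.

### 5.3 Width two and the polynomial Hirsch conjecture

Let $\Delta(n)$ be the largest diameter of the graph of a pointed polyhedron with at most $n$ facets. The polynomial Hirsch conjecture for pointed polyhedra states that $\Delta(n)\le n^{O(1)}$. Let $\Delta^{\downarrow}(n)$ be the largest length of a shortest descent of width two, over all programs (1) with at most $n$ variables and all starting vertices.

**Theorem 3** *For every $n\ge2$,*
$$\frac{\Delta(n)}{n}\le\Delta^{\downarrow}(n)\le\Delta(n)\big(\Delta(n)+1\big).$$
*Hence the polynomial Hirsch conjecture for pointed polyhedra holds if and only if every linear program with an optimal solution has descents of width two and polynomial length from all its vertices.*

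**Proof.** The polyhedron $X$ and its slices are pointed and have at most $n$ facets. Proposition 8 with $k=2$ and $T,T'\le\Delta(n)$ gives the upper bound.

Conversely, the slack map identifies a pointed polyhedron with at most $n$ facets with a polyhedron in standard form with at most $n$ variables. Given vertices $u$ and $v$, minimize $\sum_{j\in Z(v)}x_j$. The unique optimum is $v$.

A shortest descent of width two from $u$ passes through at most $\Delta^{\downarrow}(n)$ faces of dimension at most two. Consecutive faces intersect, so they share a vertex. Each face has a connected graph with at most $n$ vertices. Thus $u$ and $v$ are at distance at most $n\,\Delta^{\downarrow}(n)$. □

## 6 Conclusion

Full expansion is not needed for a strongly polynomial sequence of improving steps, once the choice of those steps may call a linear programming solver. For every linear program with an optimal solution, a vanishing fraction of $m$ visible variables suffices during a step, and one superbasic variable suffices between steps. Degeneracy needs no separate treatment, since the argument works with zero sets and faces and never selects a basis.

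Two restrictions remain. For constant $k$, the bound in Theorem 2 is only quasi-polynomial, and Theorem 3 shows that a polynomial bound at $k=2$ would settle the polynomial Hirsch conjecture. The conversion to a descent also relies on stopping inside edges. We leave open whether Theorem 2 holds with vertex iterates only, and whether Theorem 3 holds with width one.

## References

Alexander E. Black and Raphael Steiner. Finding short paths on simple polytopes. arXiv:2603.05482, 2026.

Jack Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B(4):241–245, 1967.

Friedrich Eisenbrand, Nicolai Hähnle, Alexander Razborov, and Thomas Rothvoß. Diameter of polyhedra: Limits of abstraction. *Mathematics of Operations Research*, 35(4):786–794, 2010.

Jean Bertrand Gauthier, Jacques Desrosiers, and Marco E. Lübbecke. A strongly polynomial Contraction-Expansion algorithm for network flow problems. *Computers & Operations Research*, 84:16–32, 2017.

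Andrew V. Goldberg and Robert E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36(4):873–886, 1989.

Gil Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete & Computational Geometry*, 8:363–372, 1992.

Gil Kalai and Daniel J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26:315–316, 1992.

Yanyi Li, Jinqi Tang, and Cong Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

Tianhao Liu, Dongdong Ge, and Yinyu Ye. A curved-path refinement of the Kalai–Kleitman diameter bound. arXiv:2609.33434, 2026.

Bruce A. Murtagh and Michael A. Saunders. Large-scale linearly constrained optimization. *Mathematical Programming*, 14:41–72, 1978.

Bento Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

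James B. Orlin. A polynomial time primal network simplex algorithm for minimum cost flows. *Mathematical Programming*, 78:109–129, 1997.

Michael J. Todd. An improved Kalai–Kleitman bound for the diameter of a polyhedron. *SIAM Journal on Discrete Mathematics*, 28(4):1944–1947, 2014.
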